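# An Optimal Bed-Assignment Rule for the Ambulance Ramping Problem with a Multi-Level Offload Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how beds should be assigned in an emergency department whose ambulance offload zone serves several acuity levels. The department is a non-preemptive, non-idling multi-server queue with constant Poisson arrival rates and a common exponential treatment time. Costs accrue linearly for waiting patients and for ramped ambulances. The zone may be shared by all eligible levels, or have nested grades of place ordered like the waiting costs. For any number of patient classes, an index rule is proved to be exactly optimal among all disciplines, for discounted cost at any load and for average cost at any stable load. In steady state, the index is obtained by a finite algebraic computation, and the value of the zone is a sum of indices. For a shared zone, the trade-off between mean ramping and the mean waits of all classes is shown to be a polyhedron generated by index rules.

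## 1. Introduction

An ambulance that reaches a full emergency department (ED) cannot leave until somebody takes over its patient. The resulting queue of vehicles is known as ramping [15]. An offload zone (OZ) releases some of these vehicles by holding their patients until beds become available.

Zuk and Kirszenblat [23] computed the effect of an OZ in a Markovian priority queue. Their zone accepts one acuity level, and each level is served first-in, first-out (FIFO). They named three directions for further work: disciplines that take account of a patient's source, more patient classes, and a zone serving several levels. The discipline matters because an OZ can fail to help when staff favour the waiting room over it [4, 14]. Related models of ambulance fleets also work with a fixed discipline [1, 2].

We ask which discipline is best. With linear costs, the answer is the $c\mu$ rule [6], and the attainable mean waits form a polytope [5, 8]. An OZ makes the cost nonlinear. If it serves several levels, it also couples them, since a patient of one level takes a place that another could use.

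For convex costs that are separable across classes, there are heavy-traffic results [20] and heuristics based on Whittle's index [3, 22]. The closest exact results concern two classes:

- Ha [11] established monotone switching curves for a two-product make-to-stock queue with equal production rates.
- De Véricourt, Karaesmen and Dallery [7] showed that the curve is straight where the cheaper product is backordered. This is essentially the structure of our problem with one eligible level and one walk-in class.
- Gurushankar et al. [10] treated one class with an age-dependent cost and one with a constant cost, and optimized over non-decreasing index policies.

The last two papers allow unequal service rates, which we do not. We know of no earlier exact solution in which the nonlinear cost couples several classes.

We prove that the whole vector of eligible patients can be summarized by one number, which is compared with the waiting cost of the costliest other patient present (Theorem 1). The number of other patients waiting is irrelevant. For a stable ED, we then compute this index (Theorem 2) and the least average cost (Theorem 3). For a shared zone, we also find the least mean ramping compatible with prescribed mean waits (Theorem 4).

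The main new ingredient is a sample-path conservation law (Lemma 2). It reduces the controlled multi-dimensional queue to a family of uncontrolled single-server queues. We combine it with two established ideas: lattice comparison of service sequences [12, 19], and Whittle's integration of a value function over a price [21]. The computation of the index resembles the adaptive-greedy algorithms of [17].

The limitations are those of the model. Arrival rates are constant, treatment rates are equal, nobody abandons, and beds are not held in reserve. A zone limited by a weighted staffing budget is not covered.

Section 2 formulates the model. Sections 3 and 4 solve an auxiliary priced problem, from which Section 5 derives the optimal discipline. Section 6 computes the index, Section 7 draws the consequences for performance, and Section 8 concludes. Three appendices contain technical details.

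## 2. Queueing Model

The ED has $N$ beds, and treatment times are exponential with mean $1/\mu$. Time is scaled so that $N\mu=1$.

*Eligible* patients are ambulance arrivals who may enter the OZ. They have levels $k=1,\dots,K$, in decreasing order of urgency, with arrival rates $\lambda_k>0$. All other patients are *ordinary*. They comprise walk-ins and ambulance patients barred from the OZ, in classes $j=1,\dots,J$ with rates $\omega_j>0$. The arrival streams are independent and Poisson, with total traffic intensity $r=\sum_k\lambda_k+\sum_j\omega_j$.

The vectors $a\in\mathbb Z_+^K$ and $w\in\mathbb Z_+^J$ count the waiting eligible and ordinary patients, including those in the OZ. For a vector $z$ of either kind, let $|z|$ be its sum, $k(z)$ its first non-zero position, and $Y_k(z)=z_1+\dots+z_k$. With $e_k$ a unit vector, put
$$Tz=z-e_{k(z)},\qquad T0=0 .$$
Write $z\preceq z'$ if $Y_k(z)\le Y_k(z')$ for all $k$. Since $Y_k(Tz)=(Y_k(z)-1)^+$, the map $T$ preserves this order, and $Tz\preceq z-e_l$ whenever $z_l>0$.

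The OZ has $M$ places, of which $M_k$ can accept level $k$. A place that accepts one level accepts all less urgent levels, so $0\le M_1\le\dots\le M_K=M$. Patients may be moved between places. By Hall's theorem, the number of eligible patients left in ambulances is
$$R(a)=\max_k\,(Y_k(a)-M_k)^+ .$$
The zone is *shared* if every $M_k=M$, in which case $R(a)=(|a|-M)^+$.

Cost accrues at rate $h(a)+\sum_j\gamma_jw_j$, where $\gamma_1\ge\dots\ge\gamma_J\ge0$ and
$$h(a)=\sum_kc_ka_k+bR(a),\qquad c_1\ge\dots\ge c_K\ge0,\quad b\ge0. \tag{1}$$
For an ambulance class barred from the OZ, $\gamma_j$ includes the vehicle cost $b$.

Sections 3–5 apply to more general costs. Call $h$ *admissible* if $h(0)=0$ and $h(a)=H(Y(a))$, where $H$ is non-decreasing on $\mathbb Z^K$ with bounded increments, and
$$(y,u)\mapsto H(y-u\mathbf 1)\ \text{ is submodular on }\mathbb Z^{K+1}. \tag{2}$$
Property (2) is $L^\natural$-convexity [16]. The cost (1) is admissible, because $H(y-u\mathbf 1)$ is then a linear function plus $b\max(u,y_1-M_1,\dots,y_K-M_K)$.

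A *discipline* selects the waiting patient who receives each released bed. It may use the entire past and may randomize. It neither preempts nor leaves a bed empty while somebody waits. We minimize either the expected cost discounted at rate $\alpha>0$ or, when $r<1$, the long-run average cost.

Call a maximal interval with a non-empty queue a *spell*. Because treatment rates are equal, the spells do not depend on the discipline, and no cost accrues between them. A rule that minimizes the expected cost of a spell from every initial state is therefore optimal.

We may consequently delete the periods during which a bed is free. Releases then form a unit-rate Poisson process $P_t$, and a release has no effect on an empty queue. Steady-state means on this clock are the wait-conditional means of [23]. Unconditional means are obtained on multiplying by $1-P_{\rm NW}$, the Erlang probability that the ED is full.

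Let $\xi_t$ and $\eta_t$ count eligible and ordinary arrivals in $(0,t]$. For an initial state $(a,w)$, put
$$Z_t=a+\xi_t,\qquad W_t=w+\eta_t .$$
These would be the queues if nobody were ever admitted.

## 3. Priced Problem

Fix $\alpha>0$ and an admissible $h$. In an *offer scheme*, each released bed is offered to one of the two sides, so that $(a,w)$ moves to $(Ta,w)$ or $(a,Tw)$. An offer to an empty side is wasted. Let $U_t$ count offers to the eligible side.

For a price $x\ge0$, let $F_x(a,w)$ be the least expected discounted cost over non-anticipating offer schemes, with cost rate
$$h_x(a,w)=h(a)-x|a|+\sum_j(\gamma_j-x)^+w_j .$$
Every discipline determines an offer scheme that chooses the same sides, and the queues of that scheme are no larger in the order $\preceq$. Hence $F_0$ is a lower bound on the cost of every discipline.

Put $w^x=\sum_{j:\gamma_j>x}w_j$. The function $F_x$ depends on $w$ only through the classes counted in $w^x$. Running the same offers from two initial states shows that $F_x$ is $\preceq$-non-decreasing in $w$, and that $F_0$ is also non-decreasing in $a$. Define
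$$D_x(a,w)=F_x(a,Tw)-F_x(Ta,w).$$

This decision process has two actions, bounded rates and jumps, and costs of linear growth. Its value therefore satisfies the optimality equation, and any rule attaining the minimum in that equation is optimal [18, §6.10]. In particular, the scheme $\pi_x$ that chooses the eligible side exactly when $D_x(a,w)>0$ is optimal. As $D_x(0,w)\le0$, it never wastes an offer on that side.

**Lemma 1.** *If $0\ne a\preceq a'$ and $w'\preceq w$, then $D_x(a,w)\le D_x(a',w')$.*

*Proof.* Insert a release at time zero. Starting from $(a,w)$, let $U$ offer it to the eligible side and then follow $\pi_x$. Starting from $(a',w')$, let $U'$ offer it to the ordinary side and then follow $\pi_x$. Use the same arrivals and releases for both. The processes $U\wedge U'$ and $U\vee U'$ are again offer schemes. Run them from $(a,w)$ and $(a',w')$, respectively.

Under $U$, the reflection formula gives $Y(a_t)=Y(\xi_t)+\psi_t-U_t\mathbf 1$, where
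$$\psi_{t,k}=\max\Big\{Y_k(a),\ \max_{0\le s\le t}\,[U_s-Y_k(\xi_s)]\Big\}.$$
Let $\psi'_t$ be the corresponding vector for $U'$. The vector for $U\vee U'$ equals $\psi_t\vee\psi'_t$, and that for $U\wedge U'$ is at most $\psi_t\wedge\psi_t'$. By (2) and the monotonicity of $H$, the sum of the two values of $h$ is no larger for the new pair of schemes, at every time.

The same argument applies to the ordinary side. Its offers are $P-U$ and $P-U'$, their maximum is run from the larger state $w$, and its cost is a non-decreasing linear function of $Y(w)$.

Finally, replace the term $-x|a_t|$ by $-x(|Z_t|-U_t)$ in each scheme. This leaves the costs of $U$ and $U'$ unchanged, and cannot lower the costs of the new schemes. The replacement terms have the same sum for both pairs. Considering the first offer of each scheme, we obtain
$$F_x(a,Tw)+F_x(Ta',w')\le F_x(Ta,w)+F_x(a',Tw').\qquad\square$$

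Thus
$$S_x=\{0\}\cup\{a\ne0:D_x(a,0)\le0\}$$
is a *down-set*: it contains every state that is $\preceq$ one of its members. Lemma 1 also shows that $\pi_x$ never admits an eligible patient while $a\in S_x$, whatever the value of $w$.

## 4. Conservation Law

Admissions and arrivals do not commute. An admission made now removes the most urgent patient present, whereas a later one may remove a more urgent newcomer. The next lemma identifies a quantity for which the timing makes no difference.

**Lemma 2.** *Let $S$ be a down-set containing $0$, and let $n(z)=\min\{i\ge0:T^iz\in S\}$.*

*(i) If $z_l>0$, then $n(z)-n(z-e_l)\in\{0,1\}$.*

*(ii) If $a\notin S$, then $n(Ta+\xi)=n(a+\xi)-1$ for every $\xi\in\mathbb Z_+^K$.*

*(iii) Every scheme that chooses the eligible side only when its state is outside $S$ satisfies*
$$n(a_t)=n(Z_t)-U_t .$$

*Proof.* The function $n$ is $\preceq$-non-decreasing, because $T$ is monotone and $S$ is a down-set. Part (i) follows from $Tz\preceq z-e_l\preceq z$ and $n(z)\le n(Tz)+1$.

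For (ii), let $k=k(a)$, and let $v$ be the number of patients in $\xi$ who are more urgent than level $k$. For $i\le v$,
$$T^i(a+\xi)=a+T^i\xi,\qquad T^i(Ta+\xi)=a-e_k+T^i\xi .$$
The first state is $\succeq a$, so it lies outside $S$. If $i<v$, the second is also $\succeq a$, since $T^i\xi$ contains a patient more urgent than level $k$. Hence $n(a+\xi)\ge v+1$ and $n(Ta+\xi)\ge v$. The two sequences now merge, since $T^{v+1}(a+\xi)=T^v(Ta+\xi)$. This proves (ii).

Induction over events, using (ii) at each admission, gives $n(a_t+\xi)=n(Z_t+\xi)-U_t$ for all $\xi$ simultaneously. Taking $\xi=0$ proves (iii). $\square$

Let $n_y$ be the function associated with $S_y$. The *virtual queue* at price $y$ is a single-server queue with cumulative input $n_y(Z_t)+W_t^y$ and service opportunities $P_t$. Its departure count is
$$B^y_t(a,w)=P_t-\Big(\max_{0\le s\le t}\,[P_s-n_y(Z_s)-W^y_s]\Big)^+, \tag{3}$$
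and its length is $Q^y_t=n_y(Z_t)+W_t^y-B_t^y$.

**Lemma 3.** *For every $x\ge0$,*
$$F_x(a,w)=\mathbb E\int_0^\infty e^{-\alpha t}\Big[h_x(Z_t,W_t)-\int_x^\infty B^y_t(a,w)\,dy\Big]dt. \tag{4}$$

*Proof.* Consider a release under $\pi_y$, in a current state $(a,w)$.

- If $a\in S_y$, the offer goes to the ordinary side, and it reduces $w^y$ exactly when $w^y>0$.
- If $a\notin S_y$ and $w^y=0$, then $D_y(a,w)=D_y(a,0)>0$, so an eligible patient is admitted.
- If $a\notin S_y$ and $w^y>0$, either offer reduces $n_y(a)+w^y$ by one.

Thus $n_y(a_t)+w_t^y$ falls by one at every release at which it is positive. By Lemma 2(iii), its cumulative input is $n_y(Z_t)+W^y_t$. It is therefore the virtual queue, and
$$|a_t|+w_t^y=|Z_t|+W_t^y-B_t^y .$$

The cost of a fixed scheme is Lipschitz in $y$, uniformly over schemes. Away from the points $\gamma_j$, its derivative is $-\mathbb E\int_0^\infty e^{-\alpha t}(|a_t|+w^y_t)\,dt$. Hence $F_y$ is Lipschitz. As a function of the price, the cost of $\pi_y$ lies above $F$ and touches it at $y$. For almost every $y$, it follows that
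$$\frac{\partial F_y}{\partial y}=-\mathbb E\int_0^\infty e^{-\alpha t}\big(|Z_t|+W^y_t-B^y_t\big)\,dt .$$
The right side of (4) has the same derivative.

Choose $\bar x$ larger than $\gamma_1$ and every increment $h(a+e_k)-h(a)$. For $y\ge\bar x$, the rate $h_y$ is independent of $w$ and decreasing in each $a_k$. It is then optimal never to admit an eligible patient, $S_y$ is the whole space, and $B^y=0$. The two sides of (4) agree for these prices, and hence for all prices. $\square$

## 5. Optimal Discipline

Fix $a\ne0$ and put $k=k(a)$. Let $m^y_t$ and $\tilde m^y_t$ be the maxima in (3), before the positive part is taken, for the initial states $(a,0)$ and $(Ta,0)$. By Lemma 2(i), $\tilde m^y_t-m^y_t\in\{0,1\}$. Therefore
$$d^y_t:=B^y_t(a,0)-B^y_t(Ta,0)=(\tilde m^y_t)^+-(m^y_t)^+\in\{0,1\}.$$
Formula (4) gives
$$D_x(a,0)=\mathbb E\int_0^\infty e^{-\alpha t}\Big[h(Z_t)-h(Z_t-e_k)-x-\int_x^\infty d^y_t\,dy\Big]dt. \tag{5}$$

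This expression is continuous in $x$. It is strictly decreasing, because $d_t^y=0$ before the first release. It is non-negative at $0$ and non-positive at $\bar x$. We define the *index* $\nu(a)$ to be its unique zero. Then
$$S_y=\{0\}\cup\{a\ne0:\nu(a)\le y\},$$
and $\nu$ is $\preceq$-non-decreasing. For the average criterion, $\nu$ denotes a pointwise limit of these indices along a sequence $\alpha\downarrow0$. Such a limit exists because the indices lie in $[0,\bar x]$.

**Theorem 1.** *Let $h$ be admissible. Consider discounted cost with any $r$, or average cost with $r<1$. The following rule is optimal among all disciplines.*

> *When both sides are waiting, let $j$ be the costliest ordinary class present. Admit the most urgent eligible patient if $\nu(a)>\gamma_j$, and a patient of class $j$ if $\nu(a)<\gamma_j$. Break ties either way. When only one side is waiting, admit from its first non-empty class.*

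*If $\nu(a)\ne\gamma_j$, choosing the other side strictly increases the expected cost of the spell.*

*Proof.* We treat discounted cost here and average cost in Appendix A. Let $a,w\ne0$ and $\gamma=\gamma_{k(w)}$. For $y\ge\gamma$ we have $w^y=0$. Comparing (4) with (5) therefore gives
$$D_0(a,w)=D_\gamma(a,0)+\int_0^\gamma\mathbb E\int_0^\infty e^{-\alpha t}\beta^y_t\,dt\,dy,$$
where $\beta^y_t=B_t^y(Ta,w)-B^y_t(a,Tw)$. For $y<\gamma$, equation (3) yields
$$\beta^y_t=(m^y_t+1-w^y)^+-(\tilde m^y_t-w^y)^+=\mathbf 1\{\tilde m^y_t=m^y_t\ge w^y\}.$$

If $y<\nu(a)$, then $a\notin S_y$. Lemma 2(ii) gives $\tilde m^y_t=m^y_t+1$, so that $\beta^y_t=0$ and $d^y_t=\mathbf 1\{m^y_t\ge0\}$.

If $y\ge\nu(a)$, the term $s=0$ shows that $m^y_t\ge0$. In this case, $\tilde m^y_t=m^y_t$ is equivalent to $d^y_t=0$.

By (5), with oriented integrals,
$$D_\gamma(a,0)=\int_\gamma^{\nu(a)}\mathbb E\int_0^\infty e^{-\alpha t}(1-d^y_t)\,dt\,dy .$$
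Combining these facts, for either order of $\gamma$ and $\nu(a)$, we find
$$D_0(a,w)=\int_\gamma^{\nu(a)}\kappa_y\,dy,\qquad
\kappa_y=\mathbb E\int_0^\infty e^{-\alpha t}\,\mathbf 1\{d^y_t=0,\ m^y_t<w^y\}\,dt. \tag{6}$$

For $y$ strictly between $\gamma$ and $\nu(a)$, the indicator equals one before the first release. Hence $\kappa_y\ge1/(1+\alpha)$, and $D_0(a,w)$ has the sign of $\nu(a)-\gamma$.

When one side is empty, the monotonicity of $F_0$ makes an offer to the other side optimal. The stated rule is thus a discipline that attains the lower bound $F_0$. $\square$

## 6. Index Table

From now on, $h$ is the cost (1), $r<1$, and the criterion is average cost. Write $\bar c_k=c_k+b$. Call a function $\nu$ a *regular table* if it is $\preceq$-non-decreasing and
$$0\le\nu(a)\le\bar c_{k(a)},\qquad \nu(a)=\bar c_{k(a)}\ \text{ whenever }R(a)>0 .$$
Since $|a|>M$ implies $R(a)>0$, a regular table has fewer than $\binom{M+K}{K}$ unspecified entries.

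**Lemma 4.** *The index is a regular table for every $\alpha>0$, and hence also in the limit.*

*Proof.* Let $k=k(a)$. The increment of $h$ in (5) is at most $\bar c_k$, and $d^y_t\ge0$. Therefore $\nu(a)\le\bar c_k$.

Suppose that $R(a)>0$, and use induction on $k$. Some $l\ge k$ has $Y_l(a)>M_l$. Let $z=a+\xi$, where $\xi$ contains $v$ patients more urgent than level $k$. Then $Y_l(z)-M_l\ge v+1$, whereas $Y_i(z)-M_i\le v$ for $i<k$. It follows that $h(z)-h(z-e_k)=\bar c_k$.

Now take $y\ge\bar c_k$. For $i<v$, the states $T^iz$ and $T^i(z-e_k)$ are both $\succeq a$, so both have $R>0$. Their first non-empty level is the same and is smaller than $k$. By induction, their indices agree. For $i=v$, both states lie in $S_y$, by the upper bound already proved.

Hence $n_y(z)=n_y(z-e_k)$, and $d^y_t=0$. Thus (5) vanishes at $x=\bar c_k$. $\square$

Any regular table defines sets $S_y$, and through them $n_y$ and $d^y_t$. Let $\underline z$ consist of the $\min(M,|z|)$ least urgent patients of $z$. Regularity, together with $R(Tz)=(R(z)-1)^+$, gives
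$$n_y(z)=n_y(\underline z)+\sum_{l:\bar c_l>y}(z_l-\underline z_l),\qquad R(z)=R(\underline z)+|z|-|\underline z| . \tag{7}$$

Start the system from $(a,0)$. Let $\tau^*$ be the first time, at or after the $M$th level-$K$ arrival, at which the whole queue is empty. This time has all moments and does not depend on the table. From that arrival onwards, $\underline{Z_t}=\underline{Z_t-e_k}=Me_K$.

By Lemma 2(i), the virtual queues started from $(a,0)$ and $(Ta,0)$ never exceed the whole queue. Both are therefore empty at $\tau^*$, and by (7) they receive the same arrivals afterwards. Consequently,
$$d^y_t=\mathbf 1\{y<\bar c_k\},\qquad R(Z_t)-R(Z_t-e_k)=1\qquad(t\ge\tau^*). \tag{8}$$
The following mean occupation times are thus finite:
$$\ell_y(a)=\mathbb E\int_0^\infty\big|d^y_t-\mathbf 1\{y<\bar c_k\}\big|\,dt,\qquad
u(a)=\mathbb E\int_0^\infty\mathbf 1\{R(Z_t)=R(Z_t-e_k)\}\,dt .$$
For $y<\bar c_k$, the time before the first release gives $\ell_y(a)\ge1$. For a shared zone, $u(a)=(M+1-|a|)^+/\sum_l\lambda_l$.

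**Theorem 2.** *For the cost (1) and $r<1$, the average-cost index is the unique regular table satisfying*
$$\int_{\nu(a)}^{\bar c_k}\ell_y(a)\,dy=b\,u(a)+\int_{\bar c_k}^{\bar c_1}\ell_y(a)\,dy,\qquad k=k(a), \tag{9}$$
*for all $a\ne0$. It is found by one downward sweep of the price, in at most $\binom{M+K}{K}+K+J$ steps. Each step needs only finitely many arithmetic operations, comparisons and square roots.*

*Proof.* Set (5) to zero, noting that $d_t^y=0$ for $y\ge\bar c_1$. This gives (9) with a factor $e^{-\alpha t}$ in the definitions of $\ell$ and $u$.

Let $\alpha\downarrow0$ along the defining sequence. Only finitely many entries of the table vary. For all but finitely many $y$, the set $S_y$ therefore eventually equals its limit. Dominated convergence, justified by (8), yields (9).

Suppose that two regular solutions $\nu,\nu'$ differ. Let $x$ be the largest value that either takes on a state where they differ, say $x=\nu(a)>\nu'(a)$. Their sets $S_y$ agree for $y\ge x$. Subtracting their equations at $a$ gives $\int_{\nu'(a)}^x\ell'_y(a)\,dy=0$, which is impossible.

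For the sweep, let $\Delta_x(a)$ be the left side of (9) minus the right side, with $\nu(a)$ replaced by $x\le\bar c_k$ in the lower limit. It is continuous and strictly decreasing in $x$, with its zero at $\nu(a)$. Begin at $x=\bar c_1$, and suppose inductively that all entries exceeding $x$ are known.

1. The sets $S_y$ for $y\ge x$ determine $\Delta_x$, whose zeros identify the entries equal to $x$.
2. This determines $S_y$ immediately below $x$. Compute the corresponding $\ell_y(a)$ as in Appendix B.
3. These numbers remain constant until $y$ meets a table entry, some $\gamma_j$ or some $\bar c_l$. Extend linearly each $\Delta(a)$ that is already defined and has not yet vanished. Lower $x$ to the first zero or the next such constant.

Each step fixes an unspecified entry or passes one of $K+J$ constants. $\square$

**Example.** The composition of the zone affects the optimal decision. Take a shared zone with $K=M=2$, $b>0$ and $c_1\ge c_2+b$, and one ordinary class with $\gamma_1<\bar c_1$. Put $\lambda=\lambda_1+\lambda_2$. Just below $\bar c_1$,
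$$n_y(z)=\min\{z_1,(|z|-2)^+\}.$$
For $a=(2,0)$ or $(1,1)$, the virtual input is $\xi_{t,1}+\min(a_1,\xi_{t,2})$. Here $\ell_y(a)$ is $1/\lambda$ plus the mean first busy period, which is strictly longer when $a_1=2$. Both states have $u(a)=1/\lambda$.

If $\gamma_1$ is slightly below the resulting zero for $(2,0)$, then $\nu(2,0)>\gamma_1>\nu(1,1)$. The two states have the same occupancy and the same most urgent level, yet they require opposite decisions. Occupancy thresholds therefore do not suffice, even with a separate threshold for each pair of classes.

## 7. Results

### 7.1. Value of the Offload Zone

Define
$$\sigma(y)=\sum_{k:\bar c_k>y}\lambda_k+\sum_{j:\gamma_j>y}\omega_j .$$

**Theorem 3.** *For the cost (1) and $r<1$, the least average cost is $(1-P_{\rm NW})\,C$, where*
$$C=\int_0^\infty\frac{\sigma(y)}{1-\sigma(y)}\,dy-\sum_{i=1}^M\big[\nu(ie_K)-c_K\big]. \tag{10}$$
*For a shared zone, write $C_M$ and $\nu_M$ to show its size. Then, for $M\ge1$,*
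$$C_{M-1}-C_M=\nu_M(e_K)-c_K, \tag{11}$$
*and this quantity is non-increasing in $M$.*

The integral in (10) is the optimal cost without a zone. By (11), the value of the last place can be read from the index of a lone patient of the least urgent eligible level.

*Proof.* Take $x=0$ and $(a,w)=(0,0)$ in (4). Since $\int_0^\infty W_t^y\,dy=\sum_j\gamma_jW_{t,j}$, the bracket equals
$$h(Z_t)-\int_0^\infty n_y(Z_t)\,dy+\int_0^\infty Q^y_t\,dy .$$
For $t\ge\tau^*$, equation (7) reduces the first two terms to $Mc_K-\sum_{i=1}^M\nu(ie_K)$.

From $\tau^*$ onwards, $Q^y_t$ also coincides with the $M/M/1$ queue fed by the streams counted in $\sigma(y)$. Both are empty at $\tau^*$, and they have the same subsequent input.

The error made by using these expressions before $\tau^*$ has an expected integral bounded uniformly in $\alpha$. Hence $\alpha F_0(0,0)\to C$. By Appendix A, this limit is the least wait-conditional average cost.

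For a shared zone, put $\nu'(a)=\nu_M(a+e_K)$ for $a\ne0$. This is a regular table for size $M-1$. For $y\ge\nu_M(e_K)$, it has $n'_y(z)=n_y(z+e_K)$ for all $z$. Thus $\ell'_y(a)=\ell_y(a+e_K)$ at these prices, and also $u'(a)=u(a+e_K)$.

Only these prices occur in (9), so uniqueness gives $\nu'=\nu_{M-1}$. Substitution into (10) proves (11). Finally, $\nu_{M-1}(e_K)=\nu_M(2e_K)\ge\nu_M(e_K)$. $\square$

### 7.2. Attainable Performance

A hospital may prefer waiting-time targets to cost coefficients. Let $L\in\mathbb R^{K+J}$ be the vector of mean class queue lengths, which determines the mean waits by Little's law. Let $\bar R$ be the mean of $R(a)$. Call $(L,\bar R)$ *attainable* if it is a limit point of expected time averages under some discipline. Ramping by barred ambulance classes is already determined by $L$.

Let $\mathcal I$ be the family of index rules obtained from all non-negative $(c,\gamma,b)$, with each side relabelled in order of cost and ties given to the ordinary side. A *mixture* draws one of these rules independently at the start of each spell.

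**Theorem 4.** *For a shared zone and $r<1$, the family $\mathcal I$ is finite. The set*
$$\{(L,\Omega):\ (L,\bar R)\text{ is attainable for some }\bar R\le\Omega\}$$
*is the convex hull of the performance vectors of $\mathcal I$, extended upwards in $\Omega$. For every attainable $L$, the least mean ramping is achieved by a mixture of at most $K+J$ index rules.*

*Proof.* By regularity, an index rule is determined by the orderings of the two sides, the signs of $\bar c_k-\gamma_j$, and the signs of $\nu(a)-\gamma_j$ for $|a|\le M$. Hence $\mathcal I$ is finite. Since spell lengths do not depend on the rule, mixtures attain the whole convex hull.

Suppose that an attainable point lay outside the extended hull. Some linear functional, with a coefficient $b\ge0$ on $\Omega$, would be strictly smaller there than at every rule in $\mathcal I$. The sum of the coordinates of $L$ is the same for all disciplines, so adding a common constant makes their coefficients non-negative. Because the zone is shared, relabelling the levels leaves $R$ unchanged. The functional is then an average cost of the form considered in Theorem 1, which is a contradiction.

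Minimizing $\bar R$ for given $L$ is now a linear programme in the mixing weights. It has $K+J$ equality constraints, which force the weights to sum to one. A basic optimal solution has at most $K+J$ positive weights. $\square$

### 7.3. Comparison with FIFO

We illustrate the results on the model of [23], where $K=1$. It has a barred high-priority class of intensity $r_{\rm hi}$, an intermediate level of intensity $r_{\rm med}$, and a low-priority class. The intermediate level splits into eligible patients at rate $\lambda=pr_{\rm med}$ and walk-ins at rate $\omega=(1-p)r_{\rm med}$, where $0<p<1$.

Put $\sigma=r_{\rm hi}+r_{\rm med}$. Under priority between levels and FIFO within them, the wait-conditional mean number of eligible patients is
$$\bar L=\frac{\lambda}{(1-r_{\rm hi})(1-\sigma)} .$$
If eligible patients instead yield priority to traffic of intensity $s$, their wait-conditional queue length has generating function [23, Appendix A]
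$$g(z;s)=\frac{1-s-\lambda}{\zeta_+-s-\lambda},$$
where $\zeta_+$ is the larger root of $\zeta^2-(1+s+\lambda-\lambda z)\zeta+s=0$.

**Proposition 5.** *Let $r<1$. There are independent random variables $G$, $X$ and $\Theta$ such that $G$ has generating function $g(z;r_{\rm hi})$, $X$ has generating function $g(z;r_{\rm hi}+\omega)/g(z;r_{\rm hi})$, and $\Theta$ is supported on two adjacent integers with*
$$\mathbb E\min(X,\Theta)+\mathbb EG=\bar L .$$
*Among disciplines that lengthen the mean wait of none of the four classes, the least wait-conditional mean ramping of eligible patients is*
$$\bar R^*=\mathbb E\big(\min(X,\Theta)+G-M\big)^+ . \tag{12}$$
*If $\sigma\uparrow1$ with $r_{\rm hi}$ and $p$ fixed, and $M/\bar L\to x$, then*
$$\frac{\bar R_{\rm FIFO}}{\bar L}\to e^{-x},\qquad \frac{\bar R^*}{\bar L}\to\frac{(e^{-px}-1+p)^+}{p}. \tag{13}$$

The proof is in Appendix C. The standard test case of [23] has $N=10$, $M=6$, $r=0.95$, $r_{\rm hi}=19/45$, $\lambda=19/90$ and $\omega=0.285$. Expanding the generating functions to order $z^5$ gives $\bar R_{\rm FIFO}\approx1.42$ and $\bar R^*\approx0.67$. The offload delay rate,
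$$30(1-P_{\rm NW})\Big[\frac{r_{\rm hi}}{1-r_{\rm hi}}+\bar R\Big],$$
falls from about 53 to about 35 ambulance days per month. Every class keeps its mean wait, although the waiting-time distributions of the two intermediate classes change.

Under FIFO, no zone size stands out as a sweet spot [23]. Under the optimal discipline, one appears in heavy traffic: the second limit in (13) reaches zero at $x=-p^{-1}\ln(1-p)$.

## 8. Conclusions

In the Markovian model with a common treatment rate, bed assignment with a shared or nested offload zone has an exact solution for any number of acuity levels. A finite table gives the optimal steady-state decisions, and the same table gives the value of the zone.

Three extensions remain open. With time-varying arrival rates, the sets $S_y$ would move in time, and Lemma 2(iii) would no longer apply. With reserved beds, the spells would depend on the discipline. With a weighted staffing budget, the ramping cost need not satisfy (2).

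## Appendix A. Long-Run Average

Let $r<1$. Write $\nu^\alpha$ for the discounted index and $V^\alpha(a,w)$ for the least expected discounted cost until the spell ends, at time $\tau$. The law of $\tau$ depends only on $|a|+|w|$, and
$$F_0(a,w)=V^\alpha(a,w)+\mathbb E[e^{-\alpha\tau}]\,F_0(0,0).$$
Hence $D_0(a,w)=V^\alpha(a,Tw)-V^\alpha(Ta,w)$ when $a,w\ne0$.

Since $n_y(z)\le|z|$, we have $m^y_t\ge w^y$ for $t\ge\tau$. In (6), therefore,
$$\frac1{1+\alpha}\le\kappa_y\le\mathbb E\tau=\frac{|a|+|w|}{1-r}. \tag{14}$$

Let $\pi$ be the rule of Theorem 1 for the limiting index $\nu$, with any tie-breaking. Its decision can be wrong at discount rate $\alpha$ only if $\gamma_j$ lies between $\nu^\alpha(a)$ and $\nu(a)$. By (6) and (14), the loss from that decision is at most
$$|\nu^\alpha(a)-\nu(a)|\,\frac{|a|+|w|}{1-r}.$$

By the optimality equation, the discounted spell cost of $\pi$ exceeds $V^\alpha$ by the expected discounted sum of these losses. The indices are bounded, and the number of events in a spell has all moments. Dominated convergence shows that the excess tends to zero along the defining sequence.

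For every discipline, the discounted spell cost increases to the undiscounted one as $\alpha\downarrow0$. Thus $\pi$ minimizes the undiscounted spell cost from every state, and $V^\alpha$ tends to this minimum. The lower bound in (14) preserves the strictness assertion of Theorem 1.

Under any discipline, the conditional expected cost of each spell, given the past, is at least that under $\pi$. The spells are common to all disciplines, so the renewal-reward theorem shows that $\pi$ minimizes average cost. The renewal equation for $F_0(0,0)$ likewise shows that $\alpha F_0(0,0)$ tends to the least wait-conditional average cost.

## Appendix B. Occupation Times

Fix $y$, $S_y$ and $a\ne0$, with $k=k(a)$. Let $Q$ and $\tilde Q$ be the virtual queues started from $(a,0)$ and $(Ta,0)$. Put $q=\min(Q,\tilde Q)$ and
$$\delta=Q-\tilde Q=n_y(Z)-n_y(Z-e_k)-d^y\in\{-1,0,1\}.$$
Call $(\underline{Z-e_k},\delta)$ the *phase*.

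We have $\underline{z+e_l}=\underline{\underline z+e_l}$. Together with (7), this shows that the phase determines $d^y$ and the effect of each arrival on both queues. The phase and $q$ therefore form a Markov chain with finitely many phases.

The first component of the phase changes only by gaining a patient or by replacing one with a less urgent patient. While it is fixed, $\delta$ can change only to zero, at a release with $q=0$. No phase is revisited, so the phases can be treated in reverse order.

In a given phase, let $f(q)$ be the expected remaining time during which $d^y\ne\mathbf 1\{y<\bar c_k\}$. The argument leading to (8) gives $f(q)=O(1+q)$. In the terminal phase $(Me_K,0)$, we have $f=0$.

In any other phase, let $\chi$ be the rate of phase-changing arrivals. Let $s<1$ be the rate of the other arrivals that raise $q$. Then
$$(1+s+\chi)f(q)=sf(q+1)+f(q-1)+\varphi(q),\qquad q\ge1,$$
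where $\varphi$ is a constant plus a linear combination of shifted functions from later phases. At $q=0$, the term $f(q-1)$ is replaced by $f(0)$ if $\delta=0$, and by a known value otherwise.

Inductively, $\varphi$ is a finite combination of terms $q^i\varrho^q$ with $0<\varrho\le1$. Undetermined coefficients give a particular solution of the same form. The homogeneous solutions of polynomial growth are multiples of $\varrho_0^q$, where $\varrho_0$ is the unique root in $(0,1]$ of
$$s\varrho^2-(1+s+\chi)\varrho+1=0 .$$
In the equation at $q=0$, the unknown multiple has coefficient $1/\varrho_0-\mathbf 1\{\delta=0\}$. This is non-zero, because a non-terminal phase has either $\delta\ne0$, or $\chi>0$ and hence $\varrho_0<1$.

This determines $\ell_y(a)$ using arithmetic, comparisons and square roots. By (7), $u(a)$ is an occupation time of the first phase component alone, so it solves a finite triangular linear system.

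## Appendix C. Threshold Rules

Let rule $\theta\in\{0,1,\dots,\infty\}$ serve the high-priority class first and the low-priority class last. When both intermediate classes wait, it prefers an eligible patient exactly when more than $\theta$ are present. Let $A_\theta$ be their stationary wait-conditional number. We first derive a decomposition of Fuhrmann–Cooper type [9].

Let $I$ be the high-priority queue length. Put $\Pi(v,z)=\mathbb E\,v^Iz^{A_\theta}$ and $\Pi_0(z)=\Pi(0,z)$. Let $\psi(z)$ be the contribution to $\Pi_0(z)$ from states in which the next bed would not go to an eligible patient. The balance equations read
$$[r_{\rm hi}(v-1)+\lambda(z-1)]\,\Pi+(v^{-1}-1)(\Pi-\Pi_0)+(z^{-1}-1)(\Pi_0-\psi)=0 .$$

For $0<z<1$, the coefficient of $\Pi$ vanishes at some $v\in(0,1)$ that does not depend on $\theta$. There, $(z^{-1}-v^{-1})\Pi_0=(z^{-1}-1)\psi$. Setting $v=1$ gives $\lambda z\,\Pi(1,z)=\Pi_0-\psi$. Since $\psi>0$, the ratio $\Pi(1,z)/\psi(z)$ is independent of $\theta$.

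Flow balance gives $\psi(1)=1-r_{\rm hi}-\lambda$, and $\psi$ is constant when $\theta=0$. Hence $A_\theta\overset d=G+X_\theta$, where $X_\theta$ is independent of $G$, has generating function $\psi(z)/\psi(1)$, and is at most $\theta$. In particular, $X_\infty$ is the variable $X$ of Proposition 5.

Now run rules $\theta$ and $\infty$ from empty on the same events, as in the age-based comparison of [10, Lemma 3.3]. Induction over events shows that either their states agree, or their eligible counts satisfy $\theta\le A_\theta<A_\infty$. The laws of $A_\theta$ and $A_\infty$ therefore agree below $\theta$. As $\Pr(G=0)>0$, so do those of $X_\theta$ and $X$. Thus
$$A_\theta\overset d=G+\min(X,\theta).$$
Since $\mathbb EA_0<\bar L<\mathbb EA_\infty$, the variable $\Theta$ exists. Let its support be contained in $\{\theta_0,\theta_0+1\}$.

Apply Theorem 1 with $c_1=b=1$ and ordinary costs $3$, $1+\rho$ and $0$, where $\rho=\Pr(G\ge M-\theta_0)$. The index is monotone and lies in $[0,2]$, so some threshold rule is optimal. Up to a constant, rule $\theta$ costs $\mathbb E[(A_\theta-M)^+-\rho A_\theta]$. Raising $\theta$ by one changes this by
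$$\Pr(X>\theta)\,\big[\Pr(G\ge M-\theta)-\rho\big].$$
Hence $\theta_0$ and $\theta_0+1$ are both optimal, and so is their mixture $\Theta$.

The total mean queue is the same for all disciplines. Any discipline that lengthens no mean wait must therefore have exactly the FIFO class means, as this mixture does. Comparing their costs proves (12).

For (13), the total high and intermediate queue is geometric with ratio $\sigma$, and $(1-\sigma)\bar L\to p$. The mean of $G$ stays bounded, as does the mean number of high-priority patients and intermediate walk-ins under rule $\infty$. So $X/\bar L$ tends in law, with convergence of means, to $E/p$, where $E$ is a unit exponential variable.

The equation for $\Theta$ then gives $\Theta/\bar L\to-p^{-1}\ln(1-p)$, and substitution in (12) yields the second limit. Under FIFO, the eligible queue is a binomial $p$-thinning of the intermediate queue [23]. Its scaled limit is $E$, which gives the first.
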